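# Ising criticality of persistent bias in a voter model with antagonistic links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a voter model whose links are independently antagonistic with probability $f$, individuals can remain biased for a long time. On tree-like networks the limiting relaxation spectrum does not depend on $f$. We show that on lattices the long-lived biases are instead governed by the pure Ising ferromagnet with $\tanh\beta=1-2f$. We assume $0<f\le 1/2$ throughout. On every network, the disorder-averaged population opinion $P(t)$ that follows a consensus is bounded below by the individual autocorrelation $C(t)$. On $\mathbb Z^d$, $d\ge2$, with i.i.d. link weights bounded away from zero and infinity, the surviving biases converge locally to the Ising measure, and $P/C$ converges to the Ising susceptibility. In two dimensions this ratio grows, up to logarithms, as $t^{7/16}$ at $f_c=1-1/\sqrt2$ and as $t^{1/2}$ for $f<f_c$. The leading eigenvector of a small-world network built on such a lattice has the same Ising limit. For equal weights we also find the exact asymptotics of the leading eigenvalue, whose constant contains the Ising free energy.

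## I. Introduction

The voter model [1] describes a population whose members copy one another's opinions. It becomes frustrated when some links are antagonistic, so that a voter adopts the opposite of a neighbour's view. With independent random signs on $\mathbb Z^d$ the dynamics are ergodic [2,3], and signs that change in time have recently been treated as well [4]. Ergodicity does not say how quickly the initial state is forgotten, or what its last traces look like.

Baron [5] studied this relaxation on weighted Erdős–Rényi networks through the spectrum of the signed Laplacian. Three conclusions of that work are our starting point. First, individuals can stay biased when population averages show no bias. Second, the fraction $f$ of antagonistic links moves only one eigenvalue, and so has little influence on individual bias. Third, the persistent state resembles a spin glass, although no critical point could be located. Small-world networks were proposed there for further study.

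Slow relaxation in such systems comes from rare regions. The resulting Lifshitz tails have been studied for Erdős–Rényi Laplacians [6,7] and, heuristically, for unsigned small-world networks [8]. The Lifshitz exponent has been proved for lattice Laplacians with random magnetic flux [9]. For random signs on a lattice, we know of no earlier determination of the Lifshitz constant or of the sign structure of the slow modes.

In this work we examine how far the conclusions of Ref. [5] extend, for $0<f\le1/2$. A lower bound limits the first of them on every network. After a consensus start and on average over the signs, the population opinion is never smaller than the individual autocorrelation (Theorem 1).

Lattices and small-world networks in $d\ge2$ are counterexamples to the other two. With equal weights, the lifetime of bias depends on $f$ through the Ising free energy (Theorem 2). With i.i.d. weights bounded away from zero and infinity, the slow modes are locally distributed as a pure ferromagnet (Theorem 3). On $\mathbb Z^d$, under the same assumption, the Ising critical point separates two kinds of macroscopic relaxation, and for $d=2$ we find their exponents up to logarithms (Theorem 4).

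Several ingredients are borrowed. The gauge transformation is Nishimori's [10], and Ozeki used it to relate remanent magnetisation to autocorrelation in kinetic spin glasses [11]. Unfrustrated regions were proposed as the source of slow spin-glass relaxation in Ref. [12]. It is also known that conditioning random signs to be unfrustrated gives a pure Ising model (see, e.g., Ref. [13]). We prove that the voter dynamics perform this conditioning at long times, and control the scale on which they do so.

Section II defines the model. Section III gives the general bounds, and Section IV treats trees. Sections V, VI and VII concern the lifetime of bias, its pattern and its macroscopic effect. We conclude in Section VIII. The longer derivations are in the appendices.

## II. Voter model with quenched antagonistic links

Each voter holds an opinion $\sigma_i=\pm1$. Each link $e=ij$ has a weight $J_e>0$ and a sign $\varepsilon_e$. The signs are independent of one another and of everything else, and equal $-1$ with probability $f$. Voter $i$ adopts the opinion $\varepsilon_e\sigma_j$ at rate $J_e$, and vice versa.

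The biases $m_i(t)$ are the expected opinions for a fixed network and initial state. As shown in Ref. [5], they obey $\dot m=-Lm$, where

$$\langle\psi,L\psi\rangle=\sum_{e=ij}J_e(\psi_i-\varepsilon_e\psi_j)^2. \tag{1}$$

The matrix $\hat M$ of Ref. [5] is $-L$. We write $K_t=e^{-tL}$, and $\lambda_1$ for the smallest eigenvalue of $L$.

Our two examples have a fixed dimension $d\ge2$. One is the lattice $\mathbb Z^d$. The other is the *small-world network*: a $d$-dimensional torus of $N=n^d$ sites, in which each pair of sites independently receives an extra link (a *shortcut*) with probability $p/N$, for fixed $p\ge0$. In both examples the weights are i.i.d. in an interval $[J_-,J_+]\subset(0,\infty)$.

We define $\beta\ge0$ by

$$\tanh\beta=1-2f,\qquad 0<f\le\tfrac12. \tag{2}$$

Let $\mu^\pm$ be the plus and minus states of the nearest-neighbour Ising model on $\mathbb Z^d$ at inverse temperature $\beta$. Put $\mu=\frac12(\mu^++\mu^-)$, and write $\langle x_ix_j\rangle$ for its two-point function. The critical point $\beta_c$ corresponds to $f_c=1/(1+e^{2\beta_c})$, which is $1-1/\sqrt2$ for $d=2$. We use the following results.

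* **(I1)** Replacing ferromagnetic couplings $\beta$ by couplings $\pm\beta$ cannot increase the modulus of a two-point function. In a finite region of $\mathbb Z^d$, the ferromagnetic two-point function is at most $\langle x_ix_j\rangle$ with free boundary conditions, and at least $\langle x_ix_j\rangle$ with plus boundary conditions [14].
* **(I2)** Every translation-invariant Gibbs measure is a mixture of $\mu^+$ and $\mu^-$ [15].
* **(I3)** The susceptibility $\chi=\sum_j\langle x_0x_j\rangle$ is finite if and only if $\beta<\beta_c$ [16].

The symbol $\mathbb E$ averages over the disorder, and over the initial state when it is random. Positive constants $c,c',c_1,\dots$ never depend on $N$ or $t$.

## III. Microscopic and macroscopic relaxation

Let $X$ be the random walk that crosses link $e$ at rate $J_e$, with expectation $\mathbf E_i$ when started at $i$. Expanding the exponential gives

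$$K_t(i,j)=\mathbf E_i\Big[\prod_{\text{jumps up to }t}\varepsilon_e\ ;\ X_t=j\Big]. \tag{3}$$

We compare the two quantities

$$C(t)=\frac1N\sum_i\mathbb EK_t(i,i),\qquad P(t)=\frac1N\sum_{i,j}\mathbb EK_t(i,j). \tag{4}$$

The first is the individual autocorrelation when the initial opinions are independent and uniform. The second is the mean population opinion after the consensus start $\sigma\equiv1$. On $\mathbb Z^d$ we set $C(t)=\mathbb EK_t(0,0)$ and $P(t)=\sum_j\mathbb EK_t(0,j)$. By Eq. (3), these are the limits of their values on large tori.

**Theorem 1.** *Let $G$ be any finite network with fixed positive weights. Let $\langle\cdot\rangle_G$ denote the Ising model on $G$ with coupling $\beta$ on every link. Then*

$$0\le\mathbb EK_t(i,j)\le\langle x_ix_j\rangle_G\ \mathbb E|K_t(i,j)|. \tag{5}$$

*Consequently, for all $t$,*

$$C(t)\le P(t)\le C(t)\,\max_i\sum_j\langle x_ix_j\rangle_G. \tag{6}$$

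*Proof.* Averaging the signs in Eq. (3) replaces their product by $(1-2f)^k\ge0$, where $k$ counts the links crossed an odd number of times. This gives both lower bounds.

The probability of a sign configuration is $w(\varepsilon)=\prod_e e^{\beta\varepsilon_e}/(2\cosh\beta)$. For $x\in\{\pm1\}^N$, set $\varepsilon^x_{ij}=x_i\varepsilon_{ij}x_j$. This gauge transformation multiplies $K_t(i,j)$ by $x_ix_j$. Changing variables and averaging over $x$, we obtain

$$\mathbb EK_t(i,j)=\sum_\varepsilon\bar w(\varepsilon)\,\langle x_ix_j\rangle_{\beta\varepsilon}\,K_t^\varepsilon(i,j),\qquad \bar w(\varepsilon)=2^{-N}\sum_xw(\varepsilon^x),$$

where $\langle\cdot\rangle_{\beta\varepsilon}$ has couplings $\beta\varepsilon_e$. The gauge-invariant quantity $|K_t(i,j)|$ has the same mean under $w$ and $\bar w$, so (I1) gives Eq. (5).

Since $K_t$ is positive definite, $2|K_t(i,j)|\le K_t(i,i)+K_t(j,j)$. Summing over $i,j$ gives Eq. (6). ∎

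Applying Eq. (5) to growing boxes and using (I1), we find on $\mathbb Z^d$ that

$$0\le\mathbb EK_t(0,j)\le\langle x_0x_j\rangle\,\mathbb E|K_t(0,j)|\le\langle x_0x_j\rangle\,C(t). \tag{7}$$

At $f=1/2$, the value used in Fig. 1 of Ref. [5], Eq. (6) becomes $P(t)=C(t)$ on every network.

## IV. Special case: trees

On a tree, every sign configuration is a gauge transform of the all-positive one. The spectrum is therefore independent of $f$, and

$$\mathbb EK_t(i,j)=(1-2f)^{\mathrm{dist}(i,j)}\,|K_t(i,j)|.$$

This is the upper bound in Eq. (5), with equality. Sparse Erdős–Rényi networks are locally trees, which explains why their limiting eigenvalue density does not depend on $f$. We now turn to networks with short cycles.

## V. The effect of antagonistic links on the lifetime of bias

Call a connected set $U$ of sites *balanced* if there is an $x\in\{\pm1\}^U$ with $\varepsilon_{ij}=x_ix_j$ on all lattice links inside $U$. Such an $x$ is unique up to a global sign. Hence $U$ is balanced with probability $\frac12Z_U(\beta)(2\cosh\beta)^{-e(U)}$, where $Z_U$ is the free Ising partition function and $e(U)$ counts the links.

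Along growing boxes or balls, this probability is $e^{-(\nu+o(1))|U|}$, with

$$\nu(f)=d\log(2\cosh\beta)-\lim_U|U|^{-1}\log Z_U(\beta). \tag{8}$$

We have $\nu>0$, because disjoint plaquettes are independently unbalanced with positive probability. For $d=2$, Onsager's formula [17] gives, with $\theta=1-2f$,

$$\nu(f)=\log2-\frac1{8\pi^2}\int_{[0,2\pi]^2}\log\Big[(1+\theta^2)^2-2\theta(1-\theta^2)(\cos k_1+\cos k_2)\Big]d^2k. \tag{9}$$

Let $\kappa_d$ be the lowest Dirichlet eigenvalue of $-\Delta$ on the ball of unit volume in $\mathbb R^d$, and put

$$I_a(t)=\min_{v>0}\big(av+t\kappa_dv^{-2/d}\big)=\frac{d+2}2\,a^{2/(d+2)}\Big(\frac{2\kappa_dt}d\Big)^{d/(d+2)}. \tag{10}$$

**Theorem 2.** *Let all weights equal $1$.*

*(a) On the small-world network, as $N\to\infty$,*

$$\lambda_1\,(\log N)^{2/d}\longrightarrow\kappa_d\,[\nu(f)+p]^{2/d}\quad\text{in probability}. \tag{11}$$

*(b) On $\mathbb Z^d$, $-\log C(t)\sim I_{\nu(f)}(t)$ as $t\to\infty$.*

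The proof is in Appendix A. In two dimensions, the longest lifetime of bias is thus

$$\frac1{\lambda_1}\sim\frac{\log N}{\kappa_2\,[\nu(f)+p]}.$$

Its coefficient has Onsager's singularity at $f_c$, whatever the density of shortcuts.

For general weights, $L$ lies between $J_-$ and $J_+$ times the unit-weight Laplacian. Monotonicity of eigenvalues then gives $\lambda_1\to0$ in probability on the small-world network. On $\mathbb Z^d$, passing to the limit from tori, it gives

$$e^{-c_1t^{d/(d+2)}}\le C(t)\le e^{-c_2t^{d/(d+2)}}\quad\text{for large }t. \tag{12}$$

## VI. The effect of antagonistic links on the pattern of bias

At long times most voters have almost no bias. We therefore look around a voter chosen in proportion to its squared bias. Convergence of fields below is convergence of finite-dimensional distributions, with the disorder averaged over.

**Theorem 3.** *Let the weights be i.i.d. in $[J_-,J_+]$.*

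*(a) On $\mathbb Z^d$, start from independent uniform opinions. Reweight the law of the network and initial state by $m_0(t)^2/C(2t)$. As $t\to\infty$, the field $(m_j(t)/|m_0(t)|)_j$ converges to $\mu$. Moreover, for every $j$,*

$$\frac{\mathbb EK_t(0,j)}{C(t)}\longrightarrow\langle x_0x_j\rangle .$$

*(b) On the small-world network, let $\psi$ be a uniformly chosen unit eigenvector for $\lambda_1$, and choose a site $i$ with probability $\psi_i^2$. As $N\to\infty$, the field $(\psi_{i+j}/|\psi_i|)_j$ converges to $\mu$. Moreover, $\mathbb E\sum_i\psi_i\psi_{i+j}\to\langle x_0x_j\rangle$ for every fixed $j$.*

The limit depends on neither the weight distribution nor $p$. For $d=2$, its long-range order is given by the Onsager–Yang formula [17]:

$$\lim_{|j|\to\infty}\langle x_0x_j\rangle=\Big[1-\Big(\frac{2f(1-f)}{1-2f}\Big)^4\Big]^{1/4}\quad\text{for }f<f_c,$$

and the limit is zero otherwise.

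### A. Gauge-covariant fields

Call a random real field $\phi$ *covariant* if, for every $x$, its conditional law given the signs $\varepsilon^x$ is the conditional law of $(x_i\phi_i)_i$ given $\varepsilon$. The unsigned weighted network is held fixed in this definition. Write

$$u_i=|\phi_i|,\qquad y_i=\operatorname{sign}\phi_i,\qquad\eta_{e}=y_i\varepsilon_ey_j\quad(e=ij),$$

using independent fair coins for $y_i$ where $\phi_i=0$. Note that $(\phi_i-\varepsilon_e\phi_j)^2=(u_i-\eta_eu_j)^2$.

**Lemma 1.** *Let $\phi$ be covariant and let $\Lambda$ be finite. Condition on the unsigned network, on $u$ and $\eta$, and on $y$ outside $\Lambda$. Then $y|_\Lambda$ has law proportional to*

$$W(y)=\exp\Big(\beta\sum_{e=ij\text{ meeting }\Lambda}\eta_ey_iy_j\Big).$$

*Proof.* Let $x=1$ outside $\Lambda$. The map $T_x:(\varepsilon,y)\mapsto(\varepsilon^x,xy)$ fixes all the conditioning variables. It changes finitely many signs, and multiplies their probability by $e^{\beta\sum_e(\varepsilon_e^x-\varepsilon_e)}=W(xy)/W(y)$. Covariance therefore gives

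$$\mathbb E[F\circ T_x]=\mathbb E\big[F\,W(xy)/W(y)\big]$$

for bounded $F$. Take $F$ to be the indicator of one value of $y|_\Lambda$ times a function of the conditioning variables. This shows that the conditional probabilities are in the ratios prescribed by $W$. ∎

### B. Fields of low energy

Suppose that $\phi$ is covariant, that $\mathbb E\phi_0^2=1$, and that the joint law of $\phi$ and the network is translation invariant. Let $\mathbb Q$ be this law reweighted by $u_0^2$. Summing over the $d$ lattice links $e=0j$ in the positive coordinate directions, define

$$\delta=\sum_e\mathbb E(u_0-\eta_eu_j)^2. \tag{13}$$

**Lemma 2.** *Consider a sequence of such fields, on $\mathbb Z^d$ or on small-world networks with $N\to\infty$. Suppose that $\delta\to0$ and that $\mathbb Q(0\text{ meets a shortcut})\to0$. Then $(\phi_j/|\phi_0|)_j$ converges to $\mu$ under $\mathbb Q$, and $\mathbb E\phi_0\phi_j\to\langle x_0x_j\rangle$.*

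*Proof.* Since $(u_i-u_j)^2\le(u_i-\eta_eu_j)^2$, summing along a lattice path gives $\mathbb E(u_j-u_0)^2\le|j|_1^2\,\delta$. Thus $u_j/u_0\to1$ in $\mathbb Q$-probability, and

$$\mathbb E|u_j^2-u_0^2|\le2|j|_1\sqrt\delta\longrightarrow0. \tag{14}$$

By Eq. (14) and translation invariance, every subsequential limit of the $\mathbb Q$-law of $y$ is translation invariant. For the same reason, any fixed site meets a shortcut with vanishing $\mathbb Q$-probability.

For a fixed lattice link $e=ij$, we have $u_i^2\,\mathbf 1\{\eta_e=-1\}\le(u_i-\eta_eu_j)^2$. Hence

$$\mathbb Q(\eta_e=-1)\le\delta+2|i|_1\sqrt\delta\longrightarrow0.$$

Lemma 1 remains valid under $\mathbb Q$, because the reweighting depends only on $u$. With $\mathbb Q$-probability tending to one, all links meeting a fixed $\Lambda$ are lattice links with $\eta_e=1$. The conditional law in Lemma 1 is then that of the ferromagnet. Every subsequential limit is therefore a Gibbs measure.

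Covariance with $x\equiv-1$ makes the limit symmetric under $y\mapsto-y$. By (I2) it equals $\mu$. Finally, $|\mathbb E\phi_0\phi_j-\mathbb E_{\mathbb Q}\,y_0y_j|\le|j|_1\sqrt\delta$. ∎

*Proof of Theorem 3.* For (a), take $\phi=m(t/2)/\sqrt{C(t)}$. This field is covariant because the initial law is invariant under sign flips. It satisfies $\mathbb E\phi_i\phi_j=\mathbb EK_t(i,j)/C(t)$.

The function $C$ is the Laplace transform of a probability measure, so it is log-convex with $C(0)=1$. Translation invariance and Eq. (12) give

$$J_-\delta\le\mathbb E[\phi_0(L\phi)_0]=-\frac{C'(t)}{C(t)}\le-\frac{\log C(t)}t\le c_1t^{-2/(d+2)}. \tag{15}$$

Lemma 2 now applies.

For (b), take $\phi=\sqrt N\psi$. Then $\mathbb Q$ describes the view from the chosen site, and $J_-\delta\le\mathbb E\lambda_1$. This mean tends to zero, because $\lambda_1\to0$ in probability and $\lambda_1\le N^{-1}\operatorname{tr}L$ is bounded in mean square. The hypothesis on shortcuts is verified in Appendix B, so Lemma 2 applies again. ∎

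## VII. The effect of antagonistic links on the population average

We can now compare macroscopic and microscopic relaxation at long times.

**Theorem 4.** *Consider $\mathbb Z^d$ with weights i.i.d. in $[J_-,J_+]$.*

*(a) As $t\to\infty$, $P(t)/C(t)\to\chi$. The limit is finite if and only if $f>f_c$.*

*(b) If $d=2$ and $f\le f_c$, then for large $t$*

$$\frac{c\,t^\zeta}{\log t}\le\frac{P(t)}{C(t)}\le c'\,t^\zeta\log^2t,\qquad\zeta=\begin{cases}7/16,&f=f_c,\\[2pt] 1/2,&f<f_c.\end{cases} \tag{16}$$

*Proof of (a).* By Theorem 3(a) and Eq. (7), the terms $\mathbb EK_t(0,j)/C(t)$ converge to $\langle x_0x_j\rangle$ and lie in $[0,\langle x_0x_j\rangle]$. Use dominated convergence if $\chi<\infty$ and Fatou's lemma otherwise. The last assertion is (I3). ∎

Part (b) is proved in Appendix C. It needs more than the local limit, because the Ising description must be extended almost to the scale $t^{1/4}$ of the slow regions.

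## VIII. Discussion and conclusion

The insensitivity of individual bias to $f$ found in Ref. [5] cannot be extended from tree-like networks to lattices or small-world networks. There, bias survives in regions that are nearly free of frustration. The cost of such a region is an Ising free energy, and the biases inside it form an Ising configuration.

For $f>f_c$, a slow region contains both opinions in a fine mixture. For $f<f_c$, the biases have long-range order. The two regimes can be distinguished on $\mathbb Z^d$ by the ratio $P/C$, although both quantities decay. Since $C(t)\to0$, the Edwards–Anderson parameter vanishes for every $f$. The critical point is that of a ferromagnet.

Theorems 2–4 have limitations. They need weights bounded away from zero, so they do not cover the gamma-distributed weights of Ref. [5]. The constant in Theorem 2 is obtained only for equal weights. The growth exponents in Theorem 4 are obtained only for $d=2$, and up to logarithms. We have not determined the ratio $P/C$ in the presence of shortcuts.

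## Appendix A: Derivation of the lifetime

We use the soft-obstacle form of the Donsker–Varadhan theorem [18]. Let $V_j\in\{0,h\}$ be i.i.d. on $\mathbb Z^d$, with $h>0$ and $\Pr(V_j=0)=e^{-a}$, $a>0$. For the walk crossing each link at rate $1$,

$$F_{a,h}(s):=\mathbb E\,\mathbf E_0\exp\Big(-\int_0^sV(X_r)\,dr\Big)=e^{-(1+o(1))I_a(s)},\qquad s\to\infty. \tag{A1}$$

This is Theorem 1.2 of Ref. [19] with $\gamma=0$, its variational constant being evaluated by the Faber–Krahn inequality.

### 1. Existence of slow regions

Let $U$ be a large discrete ball. Sampling the continuum Dirichlet eigenfunction gives a unit vector $g$, supported on $U$, with unsigned lattice energy $\lambda_U\le(1+o(1))\kappa_d|U|^{-2/d}$.

Call $U$ *clear* if it is balanced and meets no shortcut. If $x$ balances a clear ball, then $\psi=xg$ has $\langle\psi,L\psi\rangle=\lambda_U$.

On $\mathbb Z^d$, positivity of $K_t$ and Jensen's inequality give, for a clear ball,

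$$\sum_{i\in U}K_t(i,i)\ge\langle\psi,K_t\psi\rangle\ge e^{-t\lambda_U}.$$

Hence $|U|\,C(t)\ge e^{-(\nu+o(1))|U|-t\lambda_U}$. Optimising the volume gives $-\log C(t)\le(1+o(1))I_\nu(t)$.

On the small-world network, fix $\alpha\in(0,1)$ and take $|U|\sim(1-\alpha)\log N/(\nu+p)$. The ball is clear with probability $q=N^{-1+\alpha+o(1)}$, and there are $N^{1-o(1)}$ disjoint translates of it. Two disjoint translates are both clear with probability

$$q^2(1-p/N)^{-|U|^2}=(1+o(1))\,q^2.$$

By Chebyshev's inequality, a clear translate exists with probability tending to one. Letting $\alpha\to0$ proves the upper bound in Eq. (11).

### 2. Frustration as a set of obstacles

Partition the torus into rectangular *blocks* with sides in $[\ell,2\ell)$, and put $b=(2\ell)^d$. By Eq. (8), each block $B$ is balanced with probability at most $e^{-\nu_\ell|B|}$, where $\nu_\ell\to\nu$ as $\ell\to\infty$.

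Fix an integer $k$. Call a block an *anchor* if it is unbalanced and contains at most $k$ ends of shortcuts. Let $\mathcal O$ be the set of sites that lie in an unbalanced block or have a shortcut to a site in an anchor. We claim that

$$\sum_{i\in\mathcal O}\psi_i^2\le c_{\ell,k}\,\langle\psi,L\psi\rangle\quad\text{for all }\psi. \tag{A2}$$

Let $\mathcal E_B(\psi)=\sum(\psi_i-\varepsilon_e\psi_j)^2$, summed over the lattice links inside $B$. If $B$ is unbalanced, this form is positive definite. Only finitely many shapes and sign patterns occur, so $\sum_{i\in B}\psi_i^2\le c_\ell\,\mathcal E_B(\psi)$.

For a shortcut $e=ij$ with $j$ in an anchor, use $\psi_i^2\le2\psi_j^2+2(\psi_i-\varepsilon_e\psi_j)^2$. Each $j$ is used at most $k$ times and each shortcut at most twice. This proves Eq. (A2), also for weights bounded below by $J_-$.

Now let $L_{\rm lat}$ be the signed Laplacian without shortcuts. For $\alpha\in(0,1)$ and $h=\alpha/c_{\ell,k}$, Eq. (A2) gives $L\ge(1-\alpha)(L_{\rm lat}+h\mathbf 1_{\mathcal O})$. We use monotonicity of the trace, and then discard the signs in the Feynman–Kac formula. With $X$ the walk on the torus, this yields

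$$\operatorname{tr}K_t\le\sum_i\mathbf E_i\exp\Big(-h\int_0^{(1-\alpha)t}\mathbf 1_{\mathcal O}(X_r)\,dr\Big). \tag{A3}$$

### 3. Comparison with independent obstacles

Fix $0<a<\nu+p$. We show that, for suitable $\ell$ and $k$, and all large $N$,

$$N^{-1}\,\mathbb E\operatorname{tr}K_t\le F_{a,h}\big((1-\alpha)t\big)+N^{-d-1}\qquad\text{for }t\le\log^{5/2}N. \tag{A4}$$

Fix $i$, and let $Q$ be the union of the blocks within distance $\log^3N$ of $i$. The walk leaves $Q$ by time $t$ with probability smaller than any power of $1/N$.

Reveal the lattice signs outside $Q$ and the shortcuts with both ends outside $Q$. Call a block outside $Q$ a *candidate* if it is unbalanced and contains at most $k-d-2$ revealed ends.

Except with probability $e^{-cN}$, the balanced blocks outside $Q$ cover at most $2e^{-\nu_\ell\ell^d}N$ sites, and at most $(p+1)N$ shortcuts are revealed. Given $\gamma>0$, we can therefore choose $\ell$, and then $k$, so that candidates cover at least $(1-\gamma)N$ sites.

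Conditionally on this information, the sites of $Q$ have shortcuts to candidates independently. Each fails to have one with probability at most $e^{-p(1-\gamma)}$.

Independently of these events, each block $B\subset Q$ is unbalanced with probability at least $1-e^{-\nu_\ell|B|}$. This is exactly the probability that $B$ meets an i.i.d. set of sites with vacancy probability $e^{-\nu_\ell}$. Such a set can thus be coupled to lie inside the unbalanced blocks.

Every candidate is an anchor, unless some block outside $Q$ receives at least $d+3$ shortcuts from $Q$. That event has probability at most

$$N\,(|Q|\,b\,p/N)^{d+3}=N^{-d-2+o(1)}.$$

Outside the exceptional events, $\mathcal O\cap Q$ therefore contains an i.i.d. set with vacancy probability $e^{-\nu_\ell-p(1-\gamma)}$. This is at most $e^{-a}$ for large $\ell$ and small $\gamma$. Substituting into Eq. (A3) proves Eq. (A4).

### 4. Completion of the proof

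For Theorem 2(b), put $p=0$ and let $N\to\infty$ in Eq. (A4) at fixed $t$. Apply Eq. (A1), and then let $\alpha\to0$ and $a\to\nu$.

For Theorem 2(a), put $v=a^{-1}\log N$ and choose $t$ so that

$$(1-\alpha)\,t\,\kappa_dv^{-2/d}=\tfrac d2\log N.$$

Then $t=O(\log^2N)$. The volume $v$ is the minimiser in Eq. (10) at time $(1-\alpha)t$, and $I_a((1-\alpha)t)=(1+d/2)\log N$. With $E=(1-\alpha)^2\kappa_dv^{-2/d}$, Eqs. (A1) and (A4) give

$$\Pr(\lambda_1\le E)\le e^{tE}\,\mathbb E\operatorname{tr}K_t\le N^{(1-\alpha)d/2}\,N^{-d/2+o(1)}\longrightarrow0.$$

Letting $\alpha\to0$ and $a\to\nu+p$ proves the lower bound in Eq. (11). ∎

## Appendix B: The leading eigenvector avoids shortcuts

Let $p>0$, and let $S$ be the set of sites meeting a shortcut. We show that for every large $\ell$ there is a constant $c$ such that, with probability tending to one,

$$\sum_{i\in S}\psi_i^2\le18\,\ell^{-d}\|\psi\|^2+c\,\langle\psi,L\psi\rangle\quad\text{for all }\psi. \tag{B1}$$

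We use the blocks and anchors of Appendix A. The expected number of sets of $m$ blocks that span at least $2m$ shortcuts is at most

$$\Big(\frac{eN}m\Big)^m\Big(\frac{e\,m\,b^2p}{4N}\Big)^{2m}\le\Big(\frac{2p^2b^4m}N\Big)^m.$$

The sum of these terms over $1\le m\le N/(4p^2b^4)$ tends to zero.

With probability tending to one, the number of non-anchors is at most $2e^{-\nu_\ell\ell^d}N+2(p+1)N/k$. This is below $N/(4p^2b^4)$ if $\ell$, and then $k$, are large. Every nonempty set of $m$ non-anchors then spans fewer than $2m$ shortcuts, so one of its blocks meets at most three of them.

Removing such blocks one at a time, we assign each shortcut between non-anchors to a block containing one of its ends. No block receives more than three. For a shortcut $e=ij$ assigned to $B\ni i$,

$$\psi_i^2+\psi_j^2\le3\psi_i^2+2(\psi_i-\varepsilon_e\psi_j)^2,\qquad\psi_i^2\le2\ell^{-d}\sum_{l\in B}\psi_l^2+2b\,\mathcal E_B(\psi).$$

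The second inequality holds because $|\psi|$ varies over $B$ by at most $\sqrt{b\,\mathcal E_B}$. Summing bounds the contribution of these shortcuts as in Eq. (B1). Every other shortcut has an end in an anchor, so both its ends lie in $\mathcal O$ and Eq. (A2) applies. This proves Eq. (B1).

For the leading eigenvector, it follows that

$$\mathbb Q(0\in S)=\mathbb E\sum_{i\in S}\psi_i^2\le18\,\ell^{-d}+c\,\mathbb E\lambda_1+o(1).$$

Let $N\to\infty$ and then $\ell\to\infty$. ∎

## Appendix C: Derivation of the exponents in two dimensions

Here $d=2$, $\beta\ge\beta_c$, $R=t^{1/4}$ and $\Lambda_r=[-r,r]^2\cap\mathbb Z^2$. We need three further results, two of which concern the Fortuin–Kasteleyn (FK) representation of the Ising model.

* **(I4)** At $\beta_c$, $\langle x_0x_j\rangle\asymp(1+|j|)^{-1/4}$ [20]. For $\beta>\beta_c$, $\langle x_0x_j\rangle$ is bounded below by a positive constant [14].
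* **(I5)** At $\beta_c$, an annulus $\Lambda_{2s}\setminus\Lambda_s$ with $s$ large contains a surrounding open FK circuit with probability at least $c$, uniformly in $s$ and the boundary condition. The same holds for dual circuits. This follows from the crossing estimates of Ref. [20].
* **(I6)** In the subcritical FK model on $\Lambda_s$ with wired boundary conditions, the centre is connected to the boundary with probability at most $e^{-cs}$ (Theorem 1.2 of Ref. [21]).

### 1. Lower bound

The frustrated surroundings of a slow region impose boundary conditions that we do not control. We screen them with a circuit of equal spins, in the spirit of Ref. [22].

**Lemma 3.** *For each $\beta\ge\beta_c$ there are $\xi,c>0$ and an integer $M$ with the following property. For large $r$ and $s=\lfloor\xi r\rfloor$, there are $M$ translates $B_1,\dots,B_M$ of $\Lambda_s$ in $\Lambda_r$ such that, under any boundary condition on $\Lambda_r$, with probability at least $c$ some $B_l$ is surrounded by a circuit of equal spins in $\Lambda_r$.*

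*Proof.* At $\beta_c$, take $M=1$, $\xi=1/4$ and $B_1=\Lambda_s$. By monotonicity, a plus circuit is least likely under the all-minus boundary condition. In the corresponding FK model, (I5) gives a dual circuit in $\Lambda_{4s}\setminus\Lambda_{2s}$ and an open circuit in $\Lambda_{2s}\setminus\Lambda_s$, jointly with probability at least $c$. The open circuit is cut off from the boundary, so it receives spin $+1$ with probability $1/2$.

For $\beta>\beta_c$, place $M=\lfloor1/(4\xi)\rfloor^2$ disjoint translates of $\Lambda_{3s}$ in $\Lambda_r$, and let the $B_l$ be their central copies of $\Lambda_s$. Consider first free boundary conditions on $\Lambda_r$.

If a translate has no open circuit in its annulus $\Lambda_{2s}\setminus\Lambda_s$, then a dual path crosses that annulus. The dual model is subcritical. By (I6) and a union bound over starting points, the crossing has probability at most $e^{-c's}$, conditionally on all links outside the translate. Here $c'$ depends only on $\beta$.

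Thus all $M$ boxes fail with probability at most $e^{-c'sM}$. Imposing a spin boundary condition multiplies probabilities by at most $e^{8\beta(2r+1)}$. Since $sM/r\to\xi\lfloor1/(4\xi)\rfloor^2$, the product tends to zero if $\xi$ is small enough. ∎

Take $\phi=m(t/2)/\sqrt{C(t)}$, with $u$, $y$ and $\eta$ as in Section VI. Put

$$\mathcal E=\sum_{e=ij\subset\Lambda_r}(u_i-\eta_eu_j)^2.$$

By Eq. (15), $\mathbb E\,\mathcal E\le cr^2/R^2$. Effective resistances in $\Lambda_r$ are $O(\log r)$, so

$$(u_j-u_0)^2\le A\,\mathcal E\log r\qquad(j\in\Lambda_r)$$

for a constant $A$ with $A\log r\ge1$.

Let $\mathcal G$ be the event $4A\,\mathcal E\log r<u_0^2$. On $\mathcal G$, we have $u_j>u_0/2$ throughout $\Lambda_r$. Every link inside $\Lambda_r$ also has $\eta_e=1$, since otherwise $\mathcal E>u_0^2$. Choose $r=\lfloor c_3R/\sqrt{\log t}\rfloor$ with $c_3$ small. Then

$$\mathbb E[u_0^2;\mathcal G]\ge1-4A\log r\;\mathbb E\,\mathcal E\ge\tfrac12.$$

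Condition as in Lemma 1, with $\Lambda=\Lambda_r$. The event $\mathcal G$ is determined by the conditioning variables. On $\mathcal G$, the field $y$ in $\Lambda_r$ is a ferromagnet with some boundary condition.

Suppose that $B_l$ is surrounded by a plus circuit, and condition further on the outermost one. The interior then has plus boundary conditions. By (I1), the conditional mean of $(\sum_{j\in B_l}u_jy_j)^2$ is at least

$$\tfrac14u_0^2\,|\Lambda_s|^2g_s,\qquad g_s=\min_{i,j\in\Lambda_s}\langle x_ix_j\rangle.$$

The same holds for minus circuits. Lemma 3 therefore gives

$$\sum_{l=1}^M\mathbb E\Big(\sum_{j\in B_l}\phi_j\Big)^2\ge c\,|\Lambda_s|^2g_s.$$

All the correlations $\mathbb E\phi_i\phi_j=\mathbb EK_t(i,j)/C(t)$ are nonnegative, so the left-hand side is at most $M|\Lambda_s|P(t)/C(t)$. Hence $P/C\ge cs^2g_s$.

By (I4), this is at least $cs^{7/4}$ at $\beta_c$ and $cs^2$ above $\beta_c$. Since $s\asymp t^{1/4}/\sqrt{\log t}$, the lower bound in Eq. (16) follows.

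### 2. Upper bound

We prove that

$$\sum_j\mathbb E|K_t(0,j)|\le cR^2\log^2t\;C(t). \tag{C1}$$

This is the required bound for $f<f_c$. At $f_c$, split the sum defining $P$ at $|j|=R$. Equation (7), (I4) and Eq. (C1) give

$$\frac{P(t)}{C(t)}\le c\sum_{|j|\le R}(1+|j|)^{-1/4}+cR^{-1/4}R^2\log^2t\le c'\,t^{7/16}\log^2t.$$

To prove Eq. (C1), we may work on a torus of side $n=\lceil t^2\rceil$. The walk makes $n/3$ jumps by time $t$ with probability at most $e^{-t}$. By Eq. (3), passing to the torus thus changes $C(t)$ and the left-hand side of Eq. (C1) by $O(e^{-t})=o(C(t))$.

Put $E=2c_1/R^2$, with $c_1$ from Eq. (12), and $\rho=\lceil c_4R\log t\rceil$, with $c_4$ chosen below. Let $L_j$ be the principal submatrix of $L$ on $j+\Lambda_\rho$. Call $j$ *slow* if $L_j$ has an eigenvalue at most $2E$, and let $D$ be the set of slow sites.

*There are few slow sites.* Jensen's inequality, applied in an eigenbasis of $L_j$, gives $\mathbb E\operatorname{tr}e^{-\tau L_j}\le|\Lambda_\rho|\,C(\tau)$, with $C$ the autocorrelation on $\mathbb Z^2$. Take $\tau=\gamma t$ with $\gamma$ small and fixed. Equation (12) yields

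$$\Pr(j\text{ is slow})\le|\Lambda_\rho|\,e^{(4c_1\gamma-c_2\sqrt\gamma)R^2}\le e^{-cR^2}.$$

These events are independent for sites at mutual $\ell^\infty$ distance at least $2\rho+2$. The probability of finding $k$ such slow sites is at most $N^ke^{-ckR^2}$, which is below $e^{-2c_1R^2}$ for a large fixed $k$. Outside this event, $|D|\le k(4\rho+3)^2$.

*Low eigenvectors are small away from slow sites.* We use Chebyshev polynomials, as in Carne's method [23]. Let $\psi$ be a unit eigenvector with eigenvalue $\lambda\le E$, and let $j\notin D$. The spectrum of $L_j$ lies in $[2E,8J_+]$.

Let $z$ be the decreasing affine map of this interval onto $[-1,1]$, so that $z(\lambda)\ge1+E/(4J_+)$. With $T_\rho$ the Chebyshev polynomial of degree $\rho$, put $q=T_\rho(z(\cdot))/T_\rho(z(\lambda))$. Then $q(\lambda)=1$. The inequality $T_\rho(1+v)\ge\frac12(1+\sqrt{2v})^\rho$ shows that $|q|\le2e^{-c\rho/R}$ on the interval.

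Since $q$ has degree $\rho$, we have $q(L)\mathbf 1_j=q(L_j)\mathbf 1_j$. Therefore

$$|\psi_j|=|\langle q(L_j)\mathbf 1_j,\psi\rangle|\le2e^{-c\rho/R}\le1/N,$$

provided $c_4$ is large. It follows that $\|\psi\|_1\le\sqrt{|D|}+1$.

*Summation.* Expanding $K_t$ in eigenvectors gives

$$\sum_{i,j}|K_t(i,j)|\le(\sqrt{|D|}+1)^2\operatorname{tr}K_t+N^2e^{-tE}.$$

On the exceptional event, we use instead the bound $\sum_{i,j}|K_t(i,j)|\le N$ from Eq. (3). Taking expectations and dividing by $N$, we obtain

$$\sum_j\mathbb E|K_t(0,j)|\le c\rho^2C(t)+(N+1)\,e^{-2c_1R^2}.$$

The last term is $o(C(t))$ by Eq. (12). This proves Eq. (C1) and completes the proof of Theorem 4. ∎
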